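# On Classification with Limited Precision Weights: A Proof by Rounding One Weight

Claude

*Autonomous unpublished manuscript*

**Abstract** - Draghici and Sethi stated that neural networks with integer weights in $[-p,p]$ can classify patterns in $[-1,1]^n$ whenever opposite classes are at distance at least $1/p$. This paper gives a short argument for layered threshold networks, which separates two patterns with real weights and then rounds a single weight. With integer thresholds in $[-q,q]$, and patterns of norm at most $D$ in the cube, it shows that distance $\max\{1/p,\,D/(q+1)\}$ suffices. Hence $1/p$ suffices on the whole cube when $q+1\ge p\sqrt n$, and on the unit ball when $q=p$. The bound is exact for the whole cube. In particular, if the thresholds are also confined to $[-p,p]$, the original statement is false precisely when $\sqrt n>1+1/p$.

**Keywords** - threshold networks, integer weights, classification, rounding, number of bits.

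## 1. Introduction

Small integer weights are cheap to store and to multiply, which makes them attractive in hardware. Their drawback is that a unit can realize only finitely many hyperplanes. If none of these separates two given patterns, further layers cannot repair the loss. How far apart must the classes be to rule this out?

Proposition 1 of [Draghici, 1997] answers that distance $1/p$ is enough for weights in $[-p,p]$ and patterns in $[-1,1]^n$. Its argument looks for the widest region cut out by all the available hyperplanes, starting from a drawing for $p=3$ and continuing with two inductions, on $p$ and on $n$. The associated entropy bound was refined in [Beiu, 1997; Beiu, 1999]. The existence question was revisited in [Draghici, 1999, 2002]. As I recall it, the later condition is distance $\sqrt n/(2p)$ in a cube of side 1, so it depends on the dimension. I have not been able to consult those two papers in full. [Rajput, 2021] treats separated patterns in the unit ball, but with real weights in the first layer.

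Can the constant $1/p$ be obtained without describing any region? And what must be assumed about the thresholds, whose range [Draghici, 1997] does not state separately? Section 2 answers both questions. If the thresholds may be arbitrary integers, the original statement holds in full. If they count as weights, as the original drawing suggests, **the statement is false on the cube**, already for $n=2$ and $p=3$. Under that reading, I prove it with the same constant $1/p$ on the unit ball, which is where [Draghici, 1997] applies it, and I obtain the exact constant for the cube. One proof covers all these cases.

## 2. Theoretical considerations on separation with integer weights

Let $n,p,q$ be positive integers, and let $\|\cdot\|$ be the Euclidean norm. A unit with weights $w$ and threshold $b$ outputs 1 on input $z$ if $w\cdot z>b$, and 0 otherwise. A *$(p,q)$-network* is a finite feedforward network of such units, with integer weights in $[-p,p]$ and integer thresholds in $[-q,q]$, in which only the first layer reads the $n$ coordinates of the pattern.

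**Proposition 1**

Consider two classes of patterns in $[-1,1]^n$, all of norm at most $D$. If any two patterns of opposite classes are at distance at least

$$\max\left\{\frac1p,\ \frac{D}{q+1}\right\},$$

then some $(p,q)$-network classifies all the patterns correctly. In particular, distance $1/p$ suffices in the unit ball when $q=p$, and in the whole cube when $q+1\ge p\sqrt n$.

**Proof**

Take patterns $x,y$ of opposite classes, with $\|x\|\le\|y\|$. We look for a unit such that $w\cdot x\le b<w\cdot y$.

*Real weights.* Put $d=y-x$ and $u=d/\|d\|^2$. Then

$$\|u\|\le p,\qquad u\cdot y-u\cdot x=1,\qquad 0<u\cdot y\le D/\|d\|\le q+1,$$

where positivity follows from $2d\cdot y=\|y\|^2-\|x\|^2+\|d\|^2$. So the integer $b=\lceil u\cdot x\rceil$ lies in $[0,q]$, and $u\cdot x\le b<u\cdot y$.

*All weights but one.* The polytope $\{v\in[-p,p]^n: v\cdot x=u\cdot x\}$ contains $u$. Let $v$ be a vertex of it that maximizes $v\cdot y$. Then

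$$v\cdot x\le b<v\cdot y,\qquad v\cdot x+1\le v\cdot y.$$

At most one coordinate of $v$ differs from $\pm p$. Indeed, if two did, we could move $v$ slightly both ways along a nonzero vector supported on them and orthogonal to $x$, so $v$ would not be a vertex.

*The last weight.* Thus $v$ lies on a segment of length 1, parallel to an axis, whose ends $w,w'$ are integer points of $[-p,p]^n$. Since $v\cdot x\le b$, one end, say $w$, has $w\cdot x\le b$. If $w\cdot y>b$, then $w$ works. Otherwise $w\cdot y\le b<v\cdot y$, which forces $w'\cdot y>b$. Put $s=\|v-w\|$. As the coordinates of $x$ and $y$ lie in $[-1,1]$,

$$w'\cdot x\ \le\ v\cdot x+(1-s)\ \le\ v\cdot y-s\ \le\ w\cdot y\ \le\ b,$$

so $w'$ works.

Now put all the finitely many admissible units in the first layer. Patterns of opposite classes produce different output vectors, so the class is a Boolean function of these outputs. Every Boolean function can be built from NOR gates, and NOR is the unit whose weights and threshold all equal $-1$. QED.

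On the whole cube, where $D=\sqrt n$, the bound cannot be lowered for any $n,p,q$.

**Proposition 2**

If $0<\delta<\max\{1/p,\ \sqrt n/(q+1)\}$, there are two points of $[-1,1]^n$ at distance $\delta$ that no $(p,q)$-network distinguishes.

**Proof**

Consider the open segments

$$\{(t,0,\dots,0):\ 0<t<1/p\},\qquad \{(t,\dots,t):\ q/(q+1)<t<1\}.$$

Their lengths are $1/p$ and $\sqrt n/(q+1)$. On either one, a first layer unit compares $kt$ with $b$ for some integer $k$. Its output can change only if $k\ne0$, and only at $t=b/k$.

For the first segment $|k|\le p$, so a positive $b/k$ is at least $1/p$. For the second, $0<b/k<1$ implies $|k|\ge|b|+1$, so $b/k\le q/(q+1)$. Hence the first layer, and with it the network, is constant on each segment. The longer segment contains two points at distance $\delta$. QED.

## 3. A bound on the number of bits

The entropy estimate of [Draghici, 1997] also has a short derivation. Take $q=p$, and consider the regions cut out by the admissible hyperplanes $w\cdot z=b$ with $w\ne0$. Let $V_{total}$ be the volume of the ball of radius $D$ about the origin. Let $V_j$ be the volume, inside this ball, of the region containing the $j$-th pattern. The quantity to be estimated is

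$$\#bits=\sum_{j=1}^m\left\lceil\log_2\frac{V_{total}}{V_j}\right\rceil .$$

**Proposition 3**

Let $0<D\le1$. For $m$ patterns in this ball, none of them on an admissible hyperplane,

$$\#bits\ \ge\ m\lceil n\log_2(2pD)\rceil .$$

**Proof**

By changing signs of coordinates, we may assume that the $j$-th region lies in $(0,1)^n$. The hyperplanes $pz_i=b$ fix the integer parts of $pz_1,\dots,pz_n$ on this region. The hyperplanes $pz_i-pz_k=b$ fix the order of their fractional parts. The region therefore lies in one of the $n!$ congruent simplices that make up a cube of side $1/p$, and $V_j\le1/(n!\,p^n)$.

The ball contains the set $\sum_i|z_i|\le D$, whose volume is $(2D)^n/n!$. Thus $V_{total}/V_j\ge(2pD)^n$ for every $j$. QED.

## 4. Discussion

The proof of Proposition 1 needs no induction, no drawing and no description of the regions. It uses the Cauchy-Schwarz inequality and the fact that a linear function on a polytope attains its maximum at a vertex. The obvious short argument, which uses only the grid $pz_i=b$, gives distance $\sqrt n/p$ even for patterns in the unit ball. Passing to a vertex avoids that loss, because only one weight remains to be rounded in any dimension.

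All the difficulty comes from bounding the threshold. If any integer threshold is allowed, take $w_i=p\,\mathrm{sign}(d_i)$. Then $w\cdot d\ge p\|d\|\ge1$, and $b=\lceil w\cdot x\rceil$ separates the pair anywhere in $\mathbf R^n$.

Propositions 1 and 2 show that distance $1/p$ suffices on $[-1,1]^n$ if and only if $q+1\ge p\sqrt n$. For $q=p$, it therefore fails when $n=2$ and $p\ge3$, when $n\in\{3,4\}$ and $p\ge2$, and for every $p$ when $n\ge5$. For example, no $(3,3)$-network distinguishes $(0.755,0.755)$ from $(0.995,0.995)$, although their distance is $0.24\sqrt2>1/3$. The argument in [Draghici, 1997] places the longest unseparated segment on a coordinate axis, and so misses the diagonal near the corners. Scaling the patterns into the unit ball instead of the cube repairs the statement.

The entropy bound is printed in [Draghici, 1997] as $\#bits>mn\lceil\log_2(2pD)\rceil$, and I do not claim that form. The computation there ends with $n$ inside the ceiling, as in Proposition 3. Moreover, the strict inequality fails for $n=1$, $D=1$ and the two patterns $\pm1/(2p)$. As in that paper, $\#bits$ is a sum over patterns, and it is not a lower bound on the storage needed by every network that solves a given problem.

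## 5. Conclusions

For layered threshold networks with integer weights and thresholds in $[-p,p]$, distance $1/p$ between the classes guarantees a solution in the unit ball of every dimension. In the cube $[-1,1]^n$, the least distance giving this guarantee is $\max\{1/p,\ \sqrt n/(p+1)\}$. Both guarantees follow from rounding one weight. No attempt has been made to keep the network small.

## 6. Acknowledgments

The problem, the constant $1/p$ and the reduction to separation by hyperplanes come from [Draghici, 1997]. Passing to a vertex with a single fractional coordinate is the classical device for the fractional knapsack problem [Dantzig, 1957]. The same principle underlies [Beck, 1981], and [Maly, 2022] uses it to push most weights of a neuron to the ends of their range before quantizing. The step added here is that a gap of 1 lets one of the two roundings preserve the separation with the threshold unchanged. The simplices in Section 3 are those of [Freudenthal, 1942], and enclosing the regions in regular bodies is the approach of [Beiu, 1999].
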